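\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}\usepackage{mathptmx}
\usepackage{booktabs,setspace}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\IV}{\mathrm{IV}}

\theoremstyle{plain}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{\bfseries Why is the Wald ratio an average slope? A two-arm proof for Mendelian randomization with a nonlinear dose-response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
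\onehalfspacing

\begin{abstract}
\noindent Mendelian randomization reports a ratio of two regression coefficients. Tchetgen Tchetgen recently showed that, for a nonlinear dose-response, this ratio is a weighted average of causal slopes if there is no unmeasured common effect modifier or if an exposure control function exists, and he gave conditions for the weights to be nonnegative. We prove all three statements from one construction. Weighting individuals by the distance of their instrument value from its mean turns any instrument into a comparison of two arms. We integrate the slope over the region between the two arms' distribution functions: vertical slices give the weighted slope, and horizontal slices give the numerator of the ratio. The signs of the weights follow from the ordering of the arms. The argument needs no exposure density, integration by parts or tail estimate, and it treats allele counts and continuous scores alike. It applies whenever the integrals involved converge absolutely.
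\end{abstract}

\section{Introduction}

A Mendelian randomization study divides a variant's association with an outcome by its association with an exposure~\cite{DaveySmith2003}, and in the two-sample design these come from different studies~\cite{Pierce2013}. Under a constant linear effect the quotient, known as the Wald ratio, equals that effect. Tchetgen Tchetgen~\cite{TT2026} determined what it equals otherwise, building on the average causal response theorems of econometrics~\cite{AngristImbens1995,AngristGraddyImbens2000}. His main theorem, Results 1--3 of that paper, expresses the ratio as a weighted average slope under either of two assumptions, which he calls lenses, and ties the sign of the weights to whether the exposure distributions at different genotypes cross.

His proof has three separate parts. For the first lens it integrates by parts against the conditional density of exposure. No such density exists given the instrument and a control function, so for the second lens it quotes Yitzhaki's identity~\cite{Yitzhaki1996}, in one form for continuous instruments and another for discrete ones. The signs come from a covariance inequality and an inversion of quantile functions. Integration by parts also leaves boundary terms that must be shown or assumed to vanish; Chernozhukov et al.~\cite[Remark~3.8]{CFNQ2026}, who obtain the second weight in a related model, assume that they do. The simplest alternative we know is that of Koles\'ar and Plagborg-M{\o}ller~\cite{KPM2025}, also used by Ding and Yap~\cite{DingYap2026}: integrate the slope from a fixed reference dose to each person's dose and apply Fubini's theorem. This step requires a moment condition that can fail where the theorem holds, and the signs need an argument of their own.

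We start the integral elsewhere. We split the population into two weighted arms and integrate the slope from each quantile of the lower arm to the same quantile of the upper arm. With this choice, the hypothesis of Fubini's theorem is precisely that the weighted slope be integrable, so there is nothing further to check. The two facts behind the construction also give all the statements about signs.

The theorem is due to ref.~\cite{TT2026}, and our ingredients have precedents. Angrist, Graddy and Imbens~\cite{AngristGraddyImbens2000} integrate between the two potential exposures of a binary instrument; our matched quantiles replace that pair for an arbitrary instrument. Callaway, Goodman-Bacon and Sant'Anna~\cite{CGS2021} read a regression coefficient as a weighted contrast of units above and below the mean dose. Slicing the region between two distribution functions in both directions is familiar from the Wasserstein distance on the line~\cite{Vallender1974}. The resulting identity is a form of Hoeffding's covariance formula~\cite{Hoeffding1940,Cuadras2002} and, for stochastically ordered arms, of Di Crescenzo's probabilistic mean value theorem~\cite{DiCrescenzo1999}. Our contribution is to combine these into a single short proof, which is given in full in Appendices~\ref{app:area} and~\ref{app:results}.

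\section{The Wald estimand as a two-arm comparison}
\label{sec:setting}

We keep the notation of ref.~\cite{TT2026}: exposure $A$, outcome $Y$, scalar instrument $Z$, unmeasured confounder $U$ and potential outcomes $Y(a)$. The stratum curve $h(a,u)=\E\{Y(a)\mid U=u\}$ is differentiable in $a$ on an interval containing the values of $A$, and integrals in $a$ run over that interval. Its derivative is $h'(a,u)$, and $h'(a)=\E\{h'(a,U)\}$. As in that paper, the instrumental-variable conditions enter only through
\begin{equation}\label{eq:iv}
Z\indep U,\qquad \E(Y\mid A,Z,U)=h(A,U),\qquad \cov(Z,A)\neq0,
\end{equation}
and the estimand is $\beta_{\IV}=\cov(Z,Y)/\cov(Z,A)$. All functions are jointly measurable. The expectations and integrals appearing in a statement are assumed to converge absolutely; in particular $Z$, $A$, $Y$, $ZA$ and $ZY$ are integrable.

\paragraph{Two arms.} Put $\bar z=\E(Z)$ and $x_+=\max(x,0)$. Since $Z-\bar z$ has mean zero and is not constant, $(Z-\bar z)_+$ and $(\bar z-Z)_+$ have a common mean $c>0$. Reweighting the population by $(Z-\bar z)_+/c$ therefore gives a probability law, the \emph{upper arm} $\pr_1$, and reweighting by $(\bar z-Z)_+/c$ gives the \emph{lower arm} $\pr_0$. The two weights differ by $(Z-\bar z)/c$, so for any variable $X$
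\begin{equation}\label{eq:arms}
\cov(Z,X)=c\,\{\E_1(X)-\E_0(X)\}.
\end{equation}
Everyone in the upper arm has $Z>\bar z$, and everyone in the lower arm has $Z<\bar z$. For a minor-allele count, the lower arm consists of the noncarriers and the upper arm is a mixture of the carriers.

\paragraph{Quantiles.} For a distribution function $F$ and $0<v<1$, let $Q(v)=\inf\{x:F(x)\ge v\}$. By right-continuity of $F$,
\begin{equation}\label{eq:quantile}
Q(v)\le x\quad\Longleftrightarrow\quad v\le F(x).
\end{equation}
In particular, $Q$ applied to a uniform variable has distribution function $F$.

\section{Why the ratio is a weighted average of slopes}
\label{sec:results}

Facts \eqref{eq:arms} and \eqref{eq:quantile} give the following identity (Appendix~\ref{app:area}). The first lens applies it to the exposure and the second to the instrument.

\begin{lemma}\label{lem:area}
Let $\varphi$ be differentiable on an interval containing the values of $X$, with $\varphi(X)$ and $Z\varphi(X)$ integrable, and put $g_X(x)=\cov\{Z,\ind(X>x)\}$. If $\int|\varphi'g_X|<\infty$, which is automatic for $\varphi(x)=x$, then
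\[
\cov\{Z,\varphi(X)\}=\int\varphi'(x)\,g_X(x)\dd x .
\]
\end{lemma}

\subsection{Lens 1: slicing along the exposure}

Write $g(a)=\cov\{Z,\ind(A>a)\}$ and $g(a,u)=\cov\{Z,\ind(A>a)\mid U=u\}$.

\begin{condition}[No unmeasured common effect modifier~\cite{TT2026}]\label{cond:nucem}
$\int\cov\{h'(a,U),g(a,U)\}\dd a=0$.
\end{condition}

\begin{result}\label{res:one}
Assume \eqref{eq:iv}, Condition~\ref{cond:nucem} and $\E\int|h'(a,U)g(a,U)|\dd a<\infty$. Then
\begin{equation}\label{eq:one}
\beta_{\IV}=\frac{\int h'(a)\,g(a)\dd a}{\int g(a)\dd a},
\end{equation}
with a weight determined by the law of $(Z,A)$.
\end{result}

\noindent The convergence hypothesis is implicit in ref.~\cite{TT2026}, whose proof exchanges the same two integrals. Formula \eqref{eq:one} can fail without it (Appendix~\ref{app:examples}).

\subsection{Lens 2: slicing along the instrument}

Let $I$ be the smallest interval that contains $Z$ with probability one, and write $w(z)=\cov\{Z,\ind(Z>z)\}$.

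\begin{condition}[Exposure control function~\cite{TT2026}]\label{cond:ecof}
Some $T=T(A,Z)$ satisfies $T\indep Z$, $Y(a)\indep(A,Z)\mid T$ for every $a$, and $A=\kappa(T,Z)$ with each $\kappa(t,\cdot)$ differentiable on $I$.
\end{condition}

\noindent Thus $T$ serves as the confounder: \eqref{eq:iv} holds with $T$ in place of $U$ and with the curve $m(a,t)=\E\{Y(a)\mid T=t\}$, again differentiable in $a$, in place of $h$. In the \emph{Imbens--Newey model}~\cite{ImbensNewey2009}, $T=F_{A\mid Z}(A\mid Z)$ and $\kappa(t,z)$ is the conditional quantile $Q_{A\mid Z}(t\mid z)$. In the \emph{location shift}, $\kappa(t,z)=\mu(z)+t$.

\begin{result}\label{res:two}
Under Condition~\ref{cond:ecof}, whatever the distribution of $Z$,
\begin{equation}\label{eq:two}
\beta_{\IV}=\frac{\E\int_I\partial_am\{\kappa(T,z),T\}\,\partial_z\kappa(T,z)\,w(z)\dd z}{\E\int_I\partial_z\kappa(T,z)\,w(z)\dd z}.
\end{equation}
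If $Z$ has a density $f_Z$ that is positive on $I$, this reads
\begin{equation}\label{eq:omega}
\beta_{\IV}=\frac{\E\{\omega(Z,T)\,\partial_am(A,T)\}}{\E\{\omega(Z,T)\}},\qquad \omega(z,t)=\partial_z\kappa(t,z)\,\frac{w(z)}{f_Z(z)},
\end{equation}
and $\omega$ is determined by the law of $(Z,A,T)$.
\end{result}

\noindent Formula \eqref{eq:omega} is the one stated in ref.~\cite{TT2026}. Positivity is implicit in its division by $f_Z$, and it cannot be omitted (Appendix~\ref{app:examples}). The common-support assumption made there serves to identify the dose-response curve and is not needed for either formula. For an allele count, $w$ is constant between consecutive genotypes, so \eqref{eq:two} is also the finite-difference formula of that paper.

\subsection{Signs of the weights: the arms are ordered}

Write $S(a\mid z)=\pr(A>a\mid Z=z)$, and say that the exposure distributions \emph{do not cross} if $S(a\mid\cdot)$ is nondecreasing for every $a$.

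\begin{result}\label{res:three}
(i) We have $g(a)=\cov\{Z,S(a\mid Z)\}$, and $g\ge0$ if the exposure distributions do not cross. If some $S(a_0\mid\cdot)$ fails to be nondecreasing, then $g(a_0)<0$ for a suitable distribution of $Z$, the law of $A$ given $Z$ being held fixed.

(ii) We have $w\ge0$, and $\omega$ has the sign of $\partial_z\kappa$. In the Imbens--Newey model, $\partial_z\kappa\ge0$ everywhere exactly when the exposure distributions do not cross. In the location shift, it holds exactly when $\mu$ is nondecreasing.
\end{result}

\noindent In either lens the weights have total $\cov(Z,A)\neq0$, so nonnegative weights make $\beta_{\IV}$ a proper average of slopes.

\subsection{The proofs compared}

Table~\ref{tab:proofs} lists what each approach requires. The reference-dose argument writes $\varphi(X)=\varphi(x_0)+\int_{x_0}^X\varphi'$. To exchange integrals it needs
\begin{equation}\label{eq:ref}
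\E\left|\,\E(Z-\bar z\mid X)\int_{x_0}^X|\varphi'(x)|\dd x\,\right|<\infty .
\end{equation}
This is harmless when $X=Z$~\cite[Proposition~1]{KPM2025}. When $X=A$, people from both arms lie beyond a given dose. Their contributions cancel in $g$ but can accumulate in \eqref{eq:ref}, which may then fail even for a smooth curve and a location shift (Appendix~\ref{app:examples}). Matching quantiles performs the cancellation first, because all matched pairs that straddle a given dose cross it in the same direction.

\begin{table}[!htbp]\centering\footnotesize\setlength{\tabcolsep}{4pt}
\caption{Three routes to Results~\ref{res:one}--\ref{res:three}.}
\label{tab:proofs}
\begin{tabular}{p{2.6cm}p{4.7cm}p{3.7cm}p{3.4cm}}
\toprule
 & Integration by parts~\cite{TT2026} & Reference dose~\cite{KPM2025,DingYap2026} & Two arms\\
\midrule
The two lenses & A density calculation; Yitzhaki's identity; its discrete form & One double integral & One double integral\\[3pt]
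Tails & Boundary terms must vanish & Condition \eqref{eq:ref} must hold & No further step\\[3pt]
Signs & Independent-copy inequality; quantile inversion & Separate argument & Facts \eqref{eq:arms} and \eqref{eq:quantile} again\\
\bottomrule
\end{tabular}
\end{table}

\section{One parabola reproduces any summary statistics}
\label{sec:summary}

Ref.~\cite{TT2026} accompanies its theorem with a proposition that summary statistics cannot distinguish curvature from pleiotropy. The proof gives each variant its own exposure route on its own interval and builds a curve with a prescribed slope on each interval. We keep the routes and replace the constructed curve by a fixed parabola. Let $\gamma_{A,j}$ and $\gamma_{Y,j}$ denote the coefficients of $A$ and $Y$ on the $j$th of $L$ independent allele counts $G_1,\dots,G_L$, and let $g_j$ be the weight of $G_j$.

\begin{proposition}\label{prop:equiv}
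Prescribe allele frequencies in $(0,1)$ and pairs $(\gamma_{A,j},\gamma_{Y,j})$ with $\gamma_{A,j}\neq0$. These values arise (i) from valid instruments with dose-response $a^2/2$, normalized weights $g_j/\int g_j\ge0$, and an exposure density that is additive in the variants and the confounder; and also (ii) from a constant linear effect together with direct effects of the variants.
\end{proposition}

\noindent Sliding a route along the parabola changes that variant's ratio at unit rate, so any ratio can be reached (Appendix~\ref{app:equiv}).

\section{Discussion}

The two lenses make different causal assumptions but share one calculation. A covariance with the instrument is a difference between two arms, and that difference is the integral of a slope over the region between two distribution functions. For a reader willing to assume \eqref{eq:ref}, the reference-dose proof of Lemma~\ref{lem:area} is about as short as ours. The saving is in the theorem as a whole: the two-arm proof reaches it without that assumption or an approximation argument to remove it, and brings in no further tool for the signs.

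The construction also shows what the weight measures. By \eqref{eq:arms}, $g/c$ is the vertical gap between the exposure distribution functions of the two arms. For a given variant in a given population, the first-lens weight is therefore nonnegative exactly when exposure is stochastically larger in the upper arm. Non-crossing at every pair of genotypes is what guarantees this for all instrument distributions at once.

\appendix
\section*{Appendix}

\section{The region between the arms: proof of Lemma~\ref{lem:area}}
\label{app:area}

Besides Fubini's theorem, we use the fundamental theorem of calculus in this form: if $\varphi$ is differentiable at every point of $[p,q]$ and $\varphi'$ is integrable there, then $\int_p^q\varphi'=\varphi(q)-\varphi(p)$~\cite[Theorem~7.21]{Rudin1987}. For continuous $\varphi'$ the elementary version suffices.

Let $F_i$ and $Q_i$ be the distribution and quantile functions of $X$ in arm $i$. By \eqref{eq:arms}, $g_X=c(F_0-F_1)$. By \eqref{eq:quantile}, the signed indicator of the region between $F_0$ and $F_1$ has two expressions:
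\[
D(x,v)=\ind\{v\le F_0(x)\}-\ind\{v\le F_1(x)\}=\ind\{Q_0(v)\le x\}-\ind\{Q_1(v)\le x\}.
\]
The first gives $c\int_0^1D\dd v=g_X$ and $c\int_0^1|D|\dd v=|g_X|$, so the hypothesis says exactly that $\varphi'(x)D(x,v)$ is integrable. Integrate it in both orders, using the second expression for the integral over $x$:
\[
\int\varphi'g_X
=c\int_0^1\!\!\int_{Q_0(v)}^{Q_1(v)}\varphi'(x)\dd x\dd v
=c\int_0^1\bigl[\varphi\{Q_1(v)\}-\varphi\{Q_0(v)\}\bigr]\dd v
=c\,\{\E_1\varphi(X)-\E_0\varphi(X)\}.
\]
By \eqref{eq:arms} this is $\cov\{Z,\varphi(X)\}$. For $\varphi(x)=x$ the hypothesis holds because $\iint|D|=\int_0^1|Q_1-Q_0|\le\E_1|X|+\E_0|X|<\infty$.\qed

\section{The two lenses and the signs: proofs of Results~\ref{res:one}--\ref{res:three}}
\label{app:results}

\paragraph{Result~\ref{res:one}.}
Since $Z\indep U$, the instrument has the same law in almost every stratum, and a covariance with $Z$ is the mean of the within-stratum covariances. In particular $\E\{g(a,U)\}=g(a)$. Use \eqref{eq:iv} to replace $Y$ by $h(A,U)$, apply Lemma~\ref{lem:area} with $X=A$ within strata, and exchange the absolutely convergent integrals:
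\begin{align*}
\cov(Z,Y)&=\E\bigl[\cov\{Z,h(A,U)\mid U\}\bigr]=\E\int h'(a,U)\,g(a,U)\dd a\\
&=\int h'(a)\,g(a)\dd a+\int\cov\{h'(a,U),g(a,U)\}\dd a .
\end{align*}
Condition~\ref{cond:nucem} removes the last term. The lemma with $\varphi(a)=a$ gives $\cov(Z,A)=\int g$, and $g$ involves only $(Z,A)$ by definition.\qed

\paragraph{Result~\ref{res:two}.}
Given $T=t$, the instrument keeps its law, $A=\kappa(t,Z)$, and the mean of $Y$ given $Z$ is $m\{\kappa(t,Z),t\}$. Apply Lemma~\ref{lem:area} with $X=Z$, so that $g_X=w$, to $\varphi(z)=m\{\kappa(t,z),t\}$ and to $\varphi(z)=\kappa(t,z)$. By the chain rule and averaging over $T$, the numerator of \eqref{eq:two} is $\cov(Z,Y)$ and its denominator is $\cov(Z,A)$.

If $f_Z>0$ on $I$, write $w(z)\dd z=\{w(z)/f_Z(z)\}f_Z(z)\dd z$ and use $T\indep Z$ to obtain \eqref{eq:omega}. The law of $(Z,A,T)$ determines $w$, $f_Z$ and, for almost every $t$, the continuous function $\kappa(t,\cdot)$ on $I$. Hence it determines $\omega$ almost everywhere.\qed

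\paragraph{Result~\ref{res:three}(i).}
Conditioning on $Z$ and using \eqref{eq:arms},
\[
g(a)=\cov\{Z,S(a\mid Z)\}=c\,\{\E_1S(a\mid Z)-\E_0S(a\mid Z)\}.
\]
Every instrument value in the upper arm exceeds every value in the lower arm, so this is nonnegative when $S(a\mid\cdot)$ is nondecreasing. If instead $S(a_0\mid z_1)<S(a_0\mid z_0)$ for some $z_0<z_1$, let $Z$ take just these two values. The arms are then $Z=z_0$ and $Z=z_1$, and $g(a_0)<0$.\qed

\paragraph{Result~\ref{res:three}(ii).}
By \eqref{eq:arms} and the ordering of the arms, $w(z)$ equals $c\,\pr_1(Z>z)$ for $z\ge\bar z$ and $c\,\pr_0(Z\le z)$ for $z<\bar z$. It is thus nonnegative, and positive in the interior of $I$, which is all of $I$ when $Z$ has a density. So $\omega$ has the sign of $\partial_z\kappa$.

Next, $\partial_z\kappa\ge0$ everywhere means that each $\kappa(t,\cdot)$ is nondecreasing. In the location shift this says that $\mu$ is nondecreasing. In the Imbens--Newey model, \eqref{eq:quantile} gives an equality of subsets of $\mathbb{R}\times(0,1)$:
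\[
\{(a,t):\kappa(t,z)\le a\}=\{(a,t):t\le1-S(a\mid z)\}.
\]
The left side is nonincreasing in $z$ exactly when every $\kappa(t,\cdot)$ is nondecreasing, and the right side exactly when every $S(a\mid\cdot)$ is nondecreasing.\qed

\section{Matching summary statistics: proof of Proposition~\ref{prop:equiv}}
\label{app:equiv}

Let $U$ and $\varepsilon$ be standard normal and $R$ uniform on $\{0,\dots,L\}$, independent of one another and of the variants. For constants $b_j$ to be chosen, set
\[
A=B_R+\varepsilon,\qquad B_0=U,\qquad B_j=b_j+(L+1)\gamma_{A,j}G_j .
\]
Then $\cov(G_j,A)=\gamma_{A,j}\var(G_j)$. Given $U$ and the variants, the density of $A$ is the average of the $L+1$ normal densities centered at $B_0,\dots,B_L$, so it is additive. Each survival probability is monotone in $G_j$ in the direction of $\gamma_{A,j}$, so Result~\ref{res:three}(i), applied to $G_j$ or $-G_j$, gives $g_j/\int g_j\ge0$.

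For (i), take $Y(a)=a^2/2+U$. Then
\[
\cov(G_j,Y)=\frac{\cov(G_j,B_j^2)}{2(L+1)}=b_j\,\gamma_{A,j}\var(G_j)+\tfrac12(L+1)\gamma_{A,j}^2\cov(G_j,G_j^2).
\]
The coefficient of $b_j$ is nonzero, so some $b_j$ makes this equal to $\gamma_{Y,j}\var(G_j)$. For (ii), take any $\theta$ and $Y=\theta A+\sum_j(\gamma_{Y,j}-\theta\gamma_{A,j})G_j+U$.\qed

\section{Are the regularity conditions needed? Three examples}
\label{app:examples}

The proofs do not use these examples. The first two show that the hypotheses we have made explicit cannot be dropped, and the third that \eqref{eq:ref} is an additional restriction. In the first and third, $Z$ is uniform on $\{0,1\}$, $\pr(N=n)=2^{-n}$ for $n\ge1$, and $\varepsilon$ is uniform on $(0,1)$, all independent.

\paragraph{Absolute convergence in Result~\ref{res:one}.}
Let $U=N$ and $A=(U+2)Z-\varepsilon$, so that $\cov(Z,A)=1$ and $g(a,n)=1/4$ for $0\le a\le n+1$. For a smooth probability density $\psi$ supported in $(0,1)$, define
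\[
h(0,n)=0,\qquad h'(a,n)=2^n\{\psi(a-n+1)-\psi(a-n)\}.
\]
Then $h(\cdot,n)$ vanishes outside $(n-1,n+1)$, so $Y=h(A,U)=0$ and $\beta_{\IV}=0$. The sum over strata telescopes to $h'(a)=\psi(a)$, and $\E\{h'(a,U)g(a,U)\}=\psi(a)/4=h'(a)g(a)$. The covariance in Condition~\ref{cond:nucem} thus vanishes at every dose, yet the right side of \eqref{eq:one} is $1/4$.

\paragraph{Positivity of the density in \eqref{eq:omega}.}
A gap in the support of $Z$ contributes to \eqref{eq:two} but not to \eqref{eq:omega}; see also ref.~\cite[Remark~3.8]{CFNQ2026}. Take $Z$ uniform on $\{1\le|z|\le2\}$, an independent standard normal $T$, $A=Z+T$ and $Y(a)=a^3$. Then $\beta_{\IV}=3+\E(Z^4)/\E(Z^2)=3+93/35<6$. The ratio in \eqref{eq:omega} is a positively weighted average of $3(Z^2+1)\ge6$.

\paragraph{Failure of the reference-dose condition.}
Let $A=2N+Z+\varepsilon$, a location shift with positive density on $(2,\infty)$, and let $Y(a)=h(a)$ with $U$ constant. Let $h$ vanish except for a smooth unimodal bump of height $2^n$ inside each interval $(2n,2n+2^{-n})$, $n\ge1$. The $n$th interval has probability less than $4^{-n}$, we have $0\le g\le4^{-n}$ on it, and its bump has total variation $2^{n+1}$. Hence $\E|Y|$ and $\int|h'g|$ are finite, and Result~\ref{res:one} applies. However, $A$ determines $Z$, so $|\E(Z-\bar z\mid A)|=1/2$. Also $A$ lies beyond the $n$th bump with probability at least $2^{-n}$. Every bump to the right of $x_0$ therefore contributes at least $1$ to \eqref{eq:ref} with $X=A$ and $\varphi=h$, and that condition fails for every $x_0$.

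\end{document}
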